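# A short proof of asymptotic normality for a nonparametric estimator of the extremal index

Claude

*Autonomous unpublished manuscript*

**Summary** Cai, Lin, Schaumburg and Wang (2026) estimate the extremal index by counting runs of exceedances over an intermediate order statistic. Their main theorem states that this estimator is asymptotically normal under $\phi$-mixing. We give a short proof that needs no functional limit theorem. It rests on one stopping-time bound, Chebyshev's inequality and the Lindeberg–Feller theorem. With the usual $\phi$-mixing coefficient of the series, we obtain the theorem with no added hypothesis. With the weaker coefficient printed in their paper, the statement needs two provisos. The original proof uses both in a stronger form, and we show by counterexamples that neither can be dropped.

**Keywords:** *Extremal index, runs estimator, random threshold, uniform mixing.*

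## 1. INTRODUCTION

The harm done by a heatwave depends on how long it lasts. The extremal index $\theta$ (Leadbetter, 1983) measures this tendency of extremes to persist. Cai et al. (2026) estimate $\theta$ by the fraction of the $k$ largest observations that are not followed by another one within $d-1$ steps. Their Theorem 2.1 gives the limit distribution of this estimator. The main difficulty is that the threshold is an order statistic, and hence random.

We propose an elementary way around this difficulty. Only about $\sqrt k$ observations lie between the random threshold and its deterministic counterpart, and an error of $o_{\mathbb P}(\sqrt k)$ is harmless. A law of large numbers for those observations is therefore enough, and a central limit theorem is needed at one deterministic threshold only. A single stopping-time bound supplies both the variance estimate for the first step and Lindeberg's condition for the second.

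We obtain the same limit law for every $d$ and the same range of $k$, and we need the local dependence conditions at one level only. The mixing assumption requires care, because the printed theorem is false if it is read literally. Section 2.2 explains what the original proof uses and shows that our assumptions are weaker.

Two lines of earlier work are relevant. The first concerns runs estimators. Hsing (1993) treats $m$-dependent sequences, and Weissman and Novak (1998) treat deterministic thresholds. Drees and Neblung (2021) and Cissokho and Kulik (2022) allow random thresholds for regularly varying $\beta$-mixing series, by means of empirical process theory. The closest work is Cai et al. (2026) and its precursor Cai (2019). The proof in Cai et al. (2026) establishes two functional limit theorems. It uses Utev's central limit theorem, Aldous's tightness criterion, an exponential inequality of Einmahl and Ruymgaart, Eberlein's lemma, Vervaat's lemma and the Skorokhod representation. None of these is needed here. From that proof we keep the covariance calculation and the representation of the run count as a difference of two monotone counts, and we derive both again.

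The second line supplies our tools. Treating a sample quantile through monotonicity and second moments at nearby deterministic levels is the idea of Ghosh (1971). Hsing (1991) uses such levels for the Hill estimator. Our stopping-time bound is a counting version of the inequality of Hoffmann-Jørgensen (1974). Arguments of that kind were used for $\phi$-mixing sequences by Peligrad (1985); see Utev (1991) for the central limit theorem for arrays. The blocking technique is Bernstein's.

Section 2 states the results and Section 3 concludes. Appendix A contains the whole proof of the theorem. Appendix B contains the counterexamples, which that proof does not use.

## 2. THE NONPARAMETRIC FRAMEWORK

Consider a strictly stationary sequence $\{X_t\}$ whose marginal distribution function $F$ is continuous. Put $U_t=F(X_t)$ and $U^{\max}_{s,t}=\max_{s\le i\le t}U_i$, an empty maximum being $-\infty$. The parameter of interest is the extremal index $\theta$, defined by

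$$\lim_{n\to\infty}\mathbb P\big(U^{\max}_{1,n}\le 1-x/n\big)=e^{-\theta x},\qquad x>0. \tag{2.1}$$

Fix an integer $d\ge1$, and let $k=k(n)$ be integers with $k\to\infty$ and $p:=k/n\to0$. With $X_{1,n}\le\dots\le X_{n,n}$ denoting the order statistics, the estimator is

$$\hat\Delta_n(d)=\frac1k\sum_{t=1}^{n-d+1}\mathbb 1\Big\{\max_{t<i<t+d}X_i\le X_{n-k,n}<X_t\Big\}. \tag{2.2}$$

Almost surely, it is unchanged when $\{X_t\}$ is replaced by $\{U_t\}$.

### 2.1. Asymptotic normality of $\hat\Delta_n(d)$

Let $\mathcal H_l^s$ be generated by the indicators $\mathbb 1\{U_t>1-px\}$ with $l\le t\le s$ and $x\in[1/2,3/2]$. Set

$$\phi_n(l)=\max_{s\ge1}\ \sup_{A\in\mathcal H_1^s,\ B\in\mathcal H_{s+l}^n,\ \mathbb P(A)>0}\big|\mathbb P(B\mid A)-\mathbb P(B)\big|. \tag{2.3}$$

Exceedances and ends of runs at the level $1-p$ are recorded by

$$J_t=\mathbb 1\{U_t>1-p\},\qquad I_t=\mathbb 1\{U^{\max}_{t+1,t+d-1}\le1-p<U_t\}.$$

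**Assumption 2.1.**

*A1. There are positive integers $r_n\to\infty$ and $l_n$ with $r_n=o(n)$, $l_n=o(r_n)$ and $n\phi_n(l_n)/r_n\to0$.*

*A2. $p^{-1}\sum_{t=d+1}^{r_n}\mathbb E(I_1J_t)\to0$.*

*A3. $p^{-1}\sum_{t=1}^{r_n}\mathbb E(J_1J_{1+t})\to\Lambda_1<\infty$ and $p^{-1}\sum_{t=1}^{r_n}\mathbb E(J_1I_{1+t})\to\lambda_1<\infty$.*

*A4. For some $\rho>0$ and for $m\in\{d-1,d\}$, $\mathbb P(U^{\max}_{1,m}>1-v)=\ell_mv+O(v^{1+\rho})$ as $v\downarrow0$.*

*A5. $\phi_n(j_n)\to0$ for some positive integers $j_n=o(\sqrt k)$.*

Note that A4 always holds for $m=0$ and $m=1$, with $\ell_0=0$ and $\ell_1=1$. Conditions A1–A4 are those of Cai et al. (2026). They impose A2 and the first limit in A3 at pairs of levels $1-px$, $1-py$ with $x,y\in[1/2,3/2]$. We need only $x=y=1$, and our $\Lambda_1$ is their $\Lambda_1(1,1)$.

**Theorem 2.1.** *Let Assumption 2.1 hold, and let*

$$\sum_{t=r_n}^n(1-t/n)\phi_n(t)\to0,\qquad r_nk/n\to0,\qquad k=o\big(n^{2\rho/(2\rho+1)}\big). \tag{2.4}$$

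*Then*

$$\sqrt k\big(\hat\Delta_n(d)-\theta\big)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \sigma^2=\theta(1-2\lambda_1)+\theta^2(2\Lambda_1-1). \tag{2.5}$$

### 2.2. The role of the mixing condition

The printed statement of Cai et al. (2026) differs from Theorem 2.1 in two further respects.

First, their coefficient, which we call $\phi_n^\circ$, is defined with the single level $x=1$. However, their proof of Proposition 5.1 applies it to the joint law of the variables $U^{\max}_{t,t+d-1}$ themselves, and hence to all levels at once.

Second, they do not list A5. However, the same proof chooses $\epsilon>0$ with $r_n^{1+\epsilon}/\sqrt k\to0$, which is a stronger requirement.

The following corollary thus covers the setting of the original proof. It also gives the printed statement under the usual meaning of $\phi$-mixing.

**Corollary 2.1.** *Condition A5 may be deleted from Theorem 2.1 in each of these cases:*

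*(a) $r_n=O(\sqrt k)$;*

*(b) $\lim_{l\to\infty}\limsup_{n\to\infty}\phi_n(l)=0$;*

*(c) A1 and (2.4) are imposed on the usual $\phi$-mixing coefficient $\bar\phi_n$ of $\{X_t\}_{t\in\mathbb Z}$, or of its upper tail $\{\max(U_t,1-3p/2)\}_{t\in\mathbb Z}$.*

For (a), take $j_n=l_n$. For (b), take $j_n=\lceil k^{1/4}\rceil$. In case (c), $\phi_n\le\bar\phi_n\le\bar\phi_m$ for fixed $m$ and all large $n$, because $p\to0$. Since $\bar\phi_m(l_m)\to0$ by A1, case (b) applies.

Neither of the two changes can be omitted.

**Proposition 2.1.** *Let $d=2$. In each case below there are a stationary sequence with $\theta=2/3$ and sequences $k,r_n,l_n$ for which (2.5) fails:*

*(a) A1–A5 and (2.4) hold with $\phi_n^\circ$ in place of $\phi_n$;*

*(b) A1–A4 and (2.4) hold.*

*In both cases A2 and A3 hold in the form of Cai et al. (2026), for all $x,y\in[1/2,3/2]$.*

## 3. CONCLUSION

We derived the limit law of the runs estimator from a central limit theorem at one level and a law of large numbers near that level. Monotonicity provided all the uniformity that the random threshold requires. The counterexamples show that mixing at a single level is not enough, and that dependence at lags of order $\sqrt k$ must be controlled. Both requirements are met when the mixing conditions are placed on the series itself.

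## APPENDIX A: MAIN PROOFS

Throughout, $n$ is large. Write $n'=n-d+1$, $r=r_n$, $\phi=\phi_n$, $j=j_n+d$ and $b=\lceil\sqrt{r/p}\,\rceil$. By (2.4) and A5,

$$r=o(b),\qquad bp\to0,\qquad j=o(\sqrt k),\qquad np^{1+\rho}=o(\sqrt k).$$

Let $Y$ and $Y'$ be complex random variables with finitely many values, measurable with respect to $\mathcal H_1^s$ and $\mathcal H_{s+l}^n$ respectively, and let $|Y'|\le1$. Conditioning on the value of $Y$ and using (2.3) gives

$$|\mathbb E(YY')-\mathbb EY\,\mathbb EY'|\le2\phi(l)\,\mathbb E|Y|. \tag{A.1}$$

Call a sequence $f_t=g_n(U_t,\dots,U_{t+d-1})$ *local* if $f_t$ is $\mathcal H_t^{t+d-1}$-measurable and takes finitely many values in $[-1,1]$. For such a sequence, (A.1) yields

$$\sum_{t=r+d}^{n'-1}|\mathrm{Cov}(f_1,f_{1+t})|\le2\,\mathbb E|f_1|\sum_{t=r}^n\phi(t)=o(1)\,\mathbb E|f_1|. \tag{A.2}$$

For the last step, note that $\phi(t)$ and $1-t/n$ are both nonincreasing. By Chebyshev's sum inequality, the sum in (2.4) is therefore at least $\frac12(1-r/n)\sum_{t=r}^n\phi(t)$.

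The first lemma identifies the centering. It is classical (O'Brien, 1987; Chernick et al., 1991), and we prove it for completeness.

**Lemma A.1.** *We have $\theta=\ell_d-\ell_{d-1}$ and $\mathbb EI_1=\theta p+O(p^{1+\rho})$.*

*Proof.* Put $\vartheta=\ell_d-\ell_{d-1}$. For every $u$,

$$\mathbb 1\{U^{\max}_{t+1,t+d-1}\le u<U_t\}=\mathbb 1\{U^{\max}_{t,t+d-1}>u\}-\mathbb 1\{U^{\max}_{t+1,t+d-1}>u\}, \tag{A.3}$$

so A4 gives $\mathbb EI_1=\vartheta p+O(p^{1+\rho})$. By A2, the last exceedance of $1-p$ in $[1,r]$ occurs at $s$ with probability $\mathbb EI_1+o(p)$, uniformly in $s\le r-d+1$. Hence $\pi:=\mathbb P(U^{\max}_{1,r}>1-p)=rp(\vartheta+o(1))$.

Let $m=\lfloor1/p\rfloor$. Place $h=\lfloor m/(r+l_n)\rfloor$ blocks of length $r$ in $[1,m]$, separated by gaps of length $l_n$. The other $o(m)$ indices contain an exceedance with probability $o(1)$. Thus

$$\mathbb P(U^{\max}_{1,m}\le1-p)=(1-\pi)^h+O(h\phi(l_n))+o(1)\to e^{-\vartheta}.$$

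Replacing $p$ by $1/m$ changes the left side by at most $1-mp\to0$. So (2.1) gives $\vartheta=\theta$. $\square$

The next lemma is the stopping-time bound. It is used in both propositions below.

**Lemma A.2.** *Let $\{\chi_t\}$ be a local sequence of indicators with $q=\mathbb E\chi_1=O(p)$, and let $Z=\chi_1+\dots+\chi_b$. Then*

$$\text{(a)}\quad\mathbb E\big(Z^2\mathbb 1\{Z>2j\}\big)=o(1)\,\mathbb EZ^2,\qquad\qquad\text{(b)}\quad\mathrm{Var}\Big(\sum_{t=1}^{n'}\chi_t\Big)=O(jnq).$$

*Proof.* For $i\ge1$, let $T$ be the $i$th index $t\ge1$ with $\chi_t=1$. If $Z\ge i+j$, then $\chi_t=1$ for some $t\in[T+j,b]$. For $s\le b$, the event $\{T=s\}$ lies in $\mathcal H_1^{s+d-1}$. Given this event, such a $t$ exists with probability at most $\eta:=bq+\phi(j_n)$, and $\eta\to0$. Summing over $s$,

$$\mathbb P(Z\ge i+j)\le\eta\,\mathbb P(Z\ge i).$$

Multiply by $2i-1$ and sum over $i$ to get $\mathbb E(Z-j)_+^2\le\eta\,\mathbb EZ^2$. Since $Z\le2(Z-j)$ when $Z>2j$, part (a) follows.

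By (a), $\mathbb EZ^2\le2j\,\mathbb EZ+o(1)\mathbb EZ^2$, so $\mathbb EZ^2=O(jbq)$. By stationarity, $\mathbb EZ^2\ge(b-r-d)\sum_{t=0}^{r+d}\mathbb E(\chi_1\chi_{1+t})$. The last sum is therefore $O(jq)$. Together with (A.2) for the longer lags, this proves (b). $\square$

For $a\in\mathbb R$, put $u(a)=1-p(1+a/\sqrt k)$. The numbers of exceedances and of runs at this level are

$$N(a)=\sum_{t=1}^n\mathbb 1\{U_t>u(a)\},\qquad R(a)=\sum_{t=1}^{n'}\mathbb 1\{U^{\max}_{t+1,t+d-1}\le u(a)<U_t\}.$$

**Proposition A.1.** *We have*

$$\frac1{\sqrt k}\begin{pmatrix}R(0)-\theta k\\ N(0)-k\end{pmatrix}\xrightarrow{d}\mathcal N(0,\Sigma),\qquad\Sigma=\begin{pmatrix}\theta&\theta+\lambda_1\\ \theta+\lambda_1&1+2\Lambda_1\end{pmatrix}.$$

*Proof.* Let $f_t=\alpha I_t+\beta J_t$ with $|\alpha|+|\beta|\le1$, so that $|f_t|\le J_t$. Put $\gamma^2=(\alpha,\beta)\Sigma(\alpha,\beta)^\top$. By Lemma A.1 and the Cramér–Wold device, it suffices to show that $k^{-1/2}\sum_{t\le n'}(f_t-\mathbb Ef_t)\xrightarrow{d}\mathcal N(0,\gamma^2)$.

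*Covariances.* For $r\le t<n$ we have $\mathbb E(J_1J_{1+t})\le p(p+\phi(r))=o(p)$. Also, $I_1J_{1+t}=0$ for $1\le t<d$. Hence the sums in A2 and A3 may all be taken over the lags $1,\dots,r+d-1$, and

$$\frac{\mathbb Ef_1^2}{p}\to(\alpha^2+2\alpha\beta)\theta+\beta^2,\qquad\frac1p\sum_{t=1}^{r+d-1}\mathbb E(f_1f_{1+t})\to\alpha\beta\lambda_1+\beta^2\Lambda_1.$$

Centering changes these expressions by $O(rp)=o(1)$. By A3, (A.2) and $r=o(b)$, it follows that

$$\sum_{t=0}^{n'-1}|\mathrm{Cov}(f_1,f_{1+t})|=O(p),\qquad\mathrm{Var}(f_1+\dots+f_b)=bp\big(\gamma^2+o(1)\big). \tag{A.4}$$

*Blocks.* Place $h=\lfloor n'/(b+r+d)\rfloor\sim n/b$ blocks of length $b$ in $[1,n']$, starting at 1 and separated by gaps of length $r+d$. By (A.4), the sum of $f_t$ over the other $o(n)$ indices has variance $o(k)$ and can be ignored. Let $Y_1,\dots,Y_h$ be the centered block sums divided by $\sqrt k$. For real $z$, repeated use of (A.1) gives

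$$\big|\mathbb Ee^{\mathrm iz(Y_1+\dots+Y_h)}-(\mathbb Ee^{\mathrm izY_1})^h\big|\le2h\phi(r)\le2n\phi(l_n)/r\to0.$$

We may thus treat the $Y_i$ as independent. By (A.4), $h\,\mathbb EY_1^2\to\gamma^2$.

*Lindeberg's condition.* Let $Z=J_1+\dots+J_b$. Then $\sqrt k|Y_1|\le Z+bp$, and (A.4) with $(\alpha,\beta)=(0,1)$ gives $\mathbb EZ^2=O(bp)$. Fix $\epsilon>0$. For large $n$, the event $|Y_1|>\epsilon$ forces $Z>2j$ and $\sqrt k|Y_1|\le2Z$. By Lemma A.2(a),

$$h\,\mathbb E\big(Y_1^2\mathbb 1\{|Y_1|>\epsilon\}\big)\le\frac{4h}{k}\,\mathbb E\big(Z^2\mathbb 1\{Z>2j\}\big)=o(hbp/k)=o(1).$$

The Lindeberg–Feller theorem completes the proof. If $\gamma=0$, Chebyshev's inequality suffices. $\square$

**Proposition A.2.** *For any random sequence $a_n=O_{\mathbb P}(1)$,*

$$N(a_n)=N(0)+a_n\sqrt k+o_{\mathbb P}(\sqrt k),\qquad R(a_n)=R(0)+\theta a_n\sqrt k+o_{\mathbb P}(\sqrt k).$$

*Proof.* Let $S_m(a)=\sum_{t\le n'}\mathbb 1\{U^{\max}_{t,t+m-1}>u(a)\}$. Then $|N-S_1|\le d$, and $|R-(S_d-S_{d-1})|\le1$ by (A.3). Fix $m\in\{1,d-1,d\}$ and put $G_n(a)=(S_m(a)-S_m(0))/\sqrt k$. By Lemma A.1, it suffices to show that $G_n(a_n)=\ell_ma_n+o_{\mathbb P}(1)$.

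First let $a$ be fixed. By A4 and $np^{1+\rho}=o(\sqrt k)$, we have $\mathbb EG_n(a)\to\ell_ma$. Up to sign, $S_m(a)-S_m(0)$ counts the $t$ for which $U^{\max}_{t,t+m-1}$ lies between $u(a)$ and $u(0)$. The indicators of these events are local, with $q\le d|a|p/\sqrt k$. Lemma A.2(b) gives $\mathrm{Var}\,G_n(a)=O(j/\sqrt k)\to0$. Thus $G_n(a)\to\ell_ma$ in probability.

Since $G_n$ is nondecreasing, for every positive integer $K$,

$$\sup_{|a|\le K}|G_n(a)-\ell_ma|\le\max_{i\in\mathbb Z,\,|i|\le K^2}\big|G_n(i/K)-\ell_mi/K\big|+\ell_m/K.$$

Let $n\to\infty$ and then $K\to\infty$. $\square$

*Proof.* (**Proof of Theorem 2.1**) Define $\hat a$ by $u(\hat a)=U_{n-k,n}$. Then $k\hat\Delta_n(d)=R(\hat a)$. Moreover, $N(a)\le k$ if and only if $a\le\hat a$, whether or not there are ties.

Put $a_n^*=(k-N(0))/\sqrt k$, which is $O_{\mathbb P}(1)$ by Proposition A.1. For each $\epsilon>0$, Proposition A.2 gives $N(a_n^*\pm\epsilon)=k\pm\epsilon\sqrt k+o_{\mathbb P}(\sqrt k)$. Hence $\hat a=a_n^*+o_{\mathbb P}(1)$. Applying Proposition A.2 at $\hat a$,

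$$\sqrt k\big(\hat\Delta_n(d)-\theta\big)=\frac{R(0)-\theta k}{\sqrt k}-\theta\,\frac{N(0)-k}{\sqrt k}+o_{\mathbb P}(1). \tag{A.5}$$

By Proposition A.1, the limit is centered normal with variance $\theta-2\theta(\theta+\lambda_1)+\theta^2(1+2\Lambda_1)=\sigma^2$. $\square$

## APPENDIX B: ADDITIONAL PROOFS

We prove Proposition 2.1 with a variant of the moving maxima model. For $w>0$, let $\mu_w$ be a measure on $\mathbb N=\{1,2,\dots\}$ with $\sum_LL\mu_w(L)=1$. Take a Poisson process of *spells* $(s,L,w)\in\mathbb Z\times\mathbb N\times(0,\infty)$, with intensity $\mu_w(L)\,dw$ for each $(s,L)$. A spell has mark $w$ and covers the dates $s,\dots,s+L-1$.

Let $W_t$ be the smallest mark of a spell covering $t$, and put $X_t=U_t=e^{-W_t}$. This sequence is stationary with uniform margins, and

$$\mathbb P(U^{\max}_{1,m}\le e^{-v})=\exp\Big(-v-(m-1)\int_0^v\mu_w(\mathbb N)\,dw\Big). \tag{B.1}$$

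Let $d=2$ and $v_x=-\log(1-px)$. Two given dates are covered by two distinct spells with marks $O(p)$ with probability $O(p^2)$. Each event in A2 requires two such spells, so A2 holds for all $x,y$ whenever $rp\to0$. For the same reason, up to $O(rp^2)$, the two sums in A3 equal their single-spell contributions,

$$\int_0^{\min(v_x,v_y)}\sum_L\mu_w(L)\sum_{t=1}^r(L-t)_+\,dw\qquad\text{and}\qquad\int_0^{v_1}\sum_L\mu_w(L)\min(L-1,r)\,dw. \tag{B.2}$$

The *reference model* has $\mu_w=(\delta_1+\delta_2)/3$, where $\delta_L$ is the unit mass at $L$. It is 1-dependent, with $\theta=2/3$, $\rho=1$, $\Lambda_1=\lambda_1=1/3$ and $\sigma^2=2/27$.

*Proof.* (**Proof of Proposition 2.1(a)**) We let a single coin toss change the cluster sizes just below the level $1-p$.

For $i\ge4$, put $q_i=2^{-i}$. Let $\psi$ equal $1$ on each interval $(q_i,q_i(1+1/i)]$, equal $-1$ on each interval $(q_i(1+1/i),q_i(1+2/i)]$, and vanish elsewhere. Then $\Psi(v)=\int_0^v\psi$ is $o(v)$ as $v\downarrow0$, and it vanishes on each $[3q_i/4,q_i]$. Draw a fair sign $\xi$ and, given $\xi$, use

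$$\mu_w=\tfrac13\big(1+\xi\psi(w)\big)\delta_1+\tfrac13\big(1-\xi\psi(w)/2\big)\delta_2.$$

For $4^i\le n<4^{i+1}$, take $k=\lfloor n(1-e^{-q_i})\rfloor\asymp\sqrt n$, $r_n=\lceil\log n\rceil$ and $l_n=\lceil\sqrt{\log n}\,\rceil$.

*The hypotheses.* Averaging (B.1) over $\xi$ gives $e^{-v-2(m-1)v/3}\cosh((m-1)\Psi(v)/6)$. Hence $\theta=2/3$, and A4 holds with $\rho=1$. By (B.2), A3 holds with the limits of the reference model.

Since $v_1\in[q_i-2/n,q_i]$, we have $\Psi(v_1)=0$. So $\{J_t\}$ is independent of $\xi$ and has the same law as in the reference model. Thus $\phi_n^\circ(l)=0$ for $l\ge2$. All the hypotheses hold, with $\sigma^2=2/27$.

*The limit.* Given $\xi$, the series is 1-dependent, so Lemma A.2 applies. For fixed $a$, we have $\Psi(-\log u(a))=(a_++o(1))p/\sqrt k$, because $p/\sqrt k=o(q_i/i)$. By (B.1), the conditional mean of $(S_2(a)-S_2(0))/\sqrt k$ tends to $5a/3+\xi a_+/6$.

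The proof of Proposition A.2 applies with this Lipschitz function in place of $\ell_2a$. It adds the term $\xi(a_n^*)_+/6$ to the right side of (A.5). By Proposition A.1 for the reference model, the limit is $V+\xi V'_+/6$. Here $(V,V')$ is centered normal and independent of $\xi$, with variances $2/27$ and $5/3$. This limit has variance $2/27+5/216\ne\sigma^2$. $\square$

*Proof.* (**Proof of Proposition 2.1(b)**) We add long spells that contribute to $\Lambda_1$ but are too rare to affect the estimator.

With $M=M(w)=3+\lfloor\log\log(e+1/w)\rfloor$, let

$$\mu_w=\Big(\frac13+\frac1M-\frac2{M^2}\Big)\delta_1+\Big(\frac13-\frac1M+\frac1{M^2}\Big)\delta_2+\frac1{M^2}\delta_M.$$

Take $k=\lceil\log\log\log n\rceil$, $r_n=\lceil n^{1/2}\rceil$ and $l_n=\lceil n^{1/4}\rceil$. Since $\mu_w(\mathbb N)=2/3$, (B.1) gives $\theta=2/3$ and A4 with $\rho=1$. Substitute $w=pz$ in (B.2) and use bounded convergence. The limits in A3 are then $\frac56\min(x,y)$ and $\frac13$, so $\sigma^2=14/27$.

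*Mixing.* Let $Q$ be the law of the indicators generating $\mathcal H_1^n$. Let $Q'$ be their law after all spells longer than $l_n$ are deleted. Under $Q'$, the indicators up to date $s$ are independent of those from date $s+l_n$ on. Deleted spells have marks $O(\exp(-e^{l_n-2}))$, which are below $p/2$. The probability that one of them meets $[1,n]$ is $\varepsilon_n=O(n\exp(-e^{l_n-2}))$.

Condition on the deleted spells, and let $C$ be the set of dates in $[1,n]$ that they cover. Their effect is to set all indicators at these dates to 1. The same law arises from the truncated model by conditioning each date in $C$ to carry a spell of length one with mark below $p/2$. That event has probability at least $(1-e^{-p/6})^n\ge n^{-n}$ for large $n$. Therefore

$$(1-\varepsilon_n)Q'\le Q\le(1+\varepsilon_nn^n)Q'.$$

It follows that $\phi_n(l_n)=O(\varepsilon_nn^n)=o(1/n)$, so A1 and (2.4) hold.

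*The limit.* Consider the spells that meet $[1,n]$ and have marks below $2p$. Their intensity differs from that of the reference model by $O(k/M(2p))=o(1)$ in total variation. The two models can thus be coupled so that these spells coincide with probability tending to one.

These spells determine $\hat\Delta_n(2)$ on the event $U_{n-k,n}>e^{-2p}$. In the reference model, this event has probability tending to one by Chebyshev's inequality. Theorem 2.1 for the reference model now shows that the limit is $\mathcal N(0,2/27)$, and not $\mathcal N(0,14/27)$. $\square$

Both examples also satisfy the standing conditions $D(u_n)$ and $D^{(2)}(u_n)$ of Cai et al. (2026) at $u_n=1-x/n$. Indeed, the spells with marks $O(1/n)$ that meet $[1,n]$ can be coupled to those of the 1-dependent reference model with probability tending to one, which gives $D(u_n)$. The two-spell bound gives $D^{(2)}(u_n)$ for any admissible block length $o(n)$.
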